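\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ptwo}{\mathscr{P}_2(\R^d)}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1} (#2).}

\title{Optimal bounds on Lions derivatives for the regularization\\ of Lipschitz functionals over Wasserstein spaces}
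\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the $k$-th Lions derivative must be, in the uniform norm, in order to approximate a $1$-Lipschitz functional on $\Ptwo$ with error $\eps$. When the error is measured over the measures with $q$-th moment at most one, $2<q\le\infty$, the worst-case size has exact order
\[
\eps^{-\max\{(k-1)(d+1),\ 2k-1+2k/(q-2)\}},
\]
with an additional factor $\log^{k-1}(1/\eps)$ precisely when the two exponents agree and $q$ is finite. For $q=2$ and small $\eps$, no finite bound is possible. All lower bounds are attained by the Wasserstein distance to a given measure. Hence the dimension-free Lasry--Lions regularization, which Urrea and Treum\'un use to prove a non-smooth maximum principle, has no dimension-free counterpart with pointwise bounds on derivatives of order two or higher.
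\end{abstract}

\section{Introduction}

Let $\G:\Ptwo\to\R$ be $1$-Lipschitz for the Wasserstein distance $\dW$. Given an integer $k\ge1$ and an accuracy $\eps>0$, we consider the problem
\[
\begin{aligned}
\inf_{\F}\quad &\sup_{\mu,x_1,\dots,x_k}\big|\nabla_\mu^k\F(\mu)(x_1,\dots,x_k)\big|\\
\text{s.t.}\quad &|\F(\mu)-\G(\mu)|\le\eps\quad\text{for all }\mu,
\end{aligned}
\]
where $\nabla^k_\mu$ is the iterated Lions derivative and $\mu$ ranges over the measures with $q$-th moment at most one. Uniform bounds on Lions derivatives are the usual hypothesis in It\^o's formula along flows of measures \cite{BLPR,CD} and in weak error estimates for particle systems \cite{AL,CST}. The value of the problem is therefore the price of applying such results to a non-smooth functional, for example a transport distance to a target.
\smallskip

Our starting point is the work of Urrea and Treum\'un \cite{UT} on the Pontryagin maximum principle with Lipschitz costs and state constraints. They transfer the Lasry--Lions regularization \cite{LL} to $\Ptwo$ and obtain a $C^{1,1}$ functional $\G^\eps$ with $0\le\G^\eps-\G\le\eps/2$ \cite[Proposition 5.2]{UT}. The error bound holds on the whole space, and the gradient is Lipschitz with a constant of order $1/\eps$ in every dimension. That Lipschitz bound is, however, an integral one: it concerns the lift of $\G^\eps$ to $L^2$. We ask how far this result can be strengthened. More Fr\'echet regularity of the lift is not a promising direction. It already fails for general functions on a Hilbert space \cite{NS}, and it is very restrictive for law-invariant ones \cite[Appendix A]{GM}. The natural scale is that of the pointwise Lions derivatives.

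Several mollifiers are available in this scale. Mou and Zhang \cite{MZ} discretize the measure with a partition of unity and smooth in the resulting weights, and Cecchin and Delarue \cite{CeD} smooth in the Fourier coefficients. Cosso and Martini \cite{CM} use empirical measures, which gives smooth approximations that keep the Lipschitz constant and converge uniformly on compact sets. On the torus, Daudin, Delarue and Jackson \cite{DDJ} obtain quantitative second-order estimates by sup-convolution in a negative Sobolev space. We are not aware of earlier work that identifies the optimal growth of the derivatives in terms of the error.
\smallskip

We first prove lower bounds that apply to every regularization. There are two obstructions. Independent oscillations of the measure in $\eps^{-d}$ small cells force a derivative of size $\eps^{-(k-1)(d+1)}$. A small mass placed far from the origin forces the size $\eps^{-(2k-1)-2k/(q-2)}$. When the exponents coincide and $q<\infty$, all intermediate configurations are equally bad, and placing them in disjoint annuli produces a logarithm. The proofs compare two random measures whose parameters have matching moments. This device is familiar from the estimation of non-smooth functionals \cite{LNS,NR}, and we combine it with Lindeberg's replacement argument \cite{Ch}.

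We then construct regularizations that attain these bounds. The main construction is a multiscale version of the mollifier of \cite{MZ}, in which the amount of smoothing depends on both the size and the position of a cell. It rests on a variant for splines of the dyadic transport inequality of \cite{DSS,FG}. One case needs another method, namely second derivatives over compactly supported measures in the plane. The exponents coincide there as well, yet no logarithm appears. To prove this we attach to each measure a Hilbert seminorm adapted to its local density, and insert a $C^{1,1}$ function between the two corresponding quadratic envelopes.

\paragraph{Structure of the paper.} Section~\ref{sec:formulation} gives the definitions and the statements, and Section~\ref{sec:prelim} gathers the tools. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:upper} presents the multiscale regularization, and Section~\ref{sec:plane} treats the remaining planar case. Two transport estimates are proved in Appendices~\ref{app:multiscale} and~\ref{app:test}.

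\section{Formulation of the problem}\label{sec:formulation}

\subsection{Preliminaries and notation}

We write $\Ptwo$ for the probability measures with finite second moment, $\dW$ for the quadratic Wasserstein distance, and $M_2(\mu):=\dW(\mu,\delta_0)$. The projections of $\R^d\times\R^d$ are $\pi^1,\pi^2$, and $B[x,r]$ is a closed ball. Tensors carry the Euclidean norm. The moment classes are
\[
\K_q:=\Big\{\mu:\int|x|^q\,d\mu\le1\Big\}\quad(2\le q<\infty),\qquad
\K_\infty:=\{\mu:\supp\mu\subset B[0,1]\}.
\]
They decrease as $q$ increases, and $\K_2$ is the closed unit ball of $\Ptwo$ centred at $\delta_0$. For $q=\infty$ we read $1/q$ and $1/(q-2)$ as $0$. The letter $C$ and the constants implicit in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $(d,k,q)$.

A functional $\F:\Ptwo\to\R$ is differentiable if its lift $X\mapsto\F(\operatorname{Law}X)$ is Fr\'echet differentiable on the space $L^2$ of a non-atomic probability space. The gradient of the lift at $X\sim\mu$ then has the form $\nabla_\mu\F(\mu)(X)$; see \cite{CD,GT}.

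\subsection{Setting of the problem}

\begin{definition}[The class $\mcC^k$]
We say that $\F\in\mcC^k$ if there are jointly continuous maps
\[
\nabla^j_\mu\F:\Ptwo\times(\R^d)^j\to(\R^d)^{\otimes j},\qquad 0\le j\le k,\qquad \nabla^0_\mu\F=\F,
\]
such that, for $j<k$, the map $\mu\mapsto\nabla^j_\mu\F(\mu)(x_1,\dots,x_j)$ is differentiable componentwise, with gradient $\nabla^{j+1}_\mu\F(\mu)(x_1,\dots,x_j,\cdot)$. We set
\[
[\F]_{k,q}:=\sup\big\{|\nabla^k_\mu\F(\mu)(x_1,\dots,x_k)|:\ \mu\in\K_q,\ x_1,\dots,x_k\in\R^d\big\}.
\]
\end{definition}

We call $\F$ an \emph{$\eps$-approximation of $\G$ on $\K_q$} if $\sup_{\K_q}|\F-\G|\le\eps$. For $2<q\le\infty$, introduce the exponents
\[
\alpha:=(k-1)(d+1),\qquad \beta:=2k-1+\frac{2k}{q-2},
\]
and the rate
\[
\Theta(\eps):=\begin{cases}
\eps^{-\alpha}\log^{k-1}(1/\eps)&\text{if }\alpha=\beta\text{ and }q<\infty,\\
\eps^{-\max\{\alpha,\beta\}}&\text{otherwise.}
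\end{cases}
\]
Observe that
\begin{equation}\label{eq:alpha-beta}
\alpha-\beta=d(k-1)-\frac{k}{1-2/q}.
\end{equation}
In particular $\alpha\ge\beta$ requires $d,k\ge2$. For $q=\infty$, equality holds only when $d=k=2$.

\subsection{Main result}

\begin{theorem}[Optimal regularization]\label{thm:main}
Let $d,k\ge1$ and $2\le q\le\infty$. There are $C,\eps_0>0$, depending only on $(d,k,q)$, such that the following holds for $0<\eps\le\eps_0$.
\begin{enumerate}[i)]
\item \textbf{Upper bound.} Let $q>2$. Every $1$-Lipschitz $\G:\Ptwo\to\R$ has an $\eps$-approximation $\F\in\mcC^k$ on $\K_q$ such that
\[
|D_x^n\nabla_\mu^j\F|\le C\,\Theta(\eps)\quad\text{on }\Ptwo\times(\R^d)^j,\qquad j\ge1,\quad j+n\le k.
\]
\item \textbf{Lower bound.} Let $q>2$. There is $\sigma\in\K_q$ such that every $\eps$-approximation $\F\in\mcC^k$ of $\dW(\cdot,\sigma)$ on $\K_q$ satisfies
\[
[\F]_{k,q}\ge C^{-1}\Theta(\eps).
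\]
If $\alpha=\beta$ and $q<\infty$, the measure $\sigma$ is finitely supported and depends on $\eps$. If $\alpha>\beta$, it is the uniform measure on $B[0,1]$. In all other cases it is $\delta_0$.
\item \textbf{Failure on balls.} If $q=2$, every $\eps$-approximation $\F\in\mcC^k$ of $M_2$ on $\K_2$ has $[\F]_{k,2}=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}[Second derivatives]
For $k=2$ and measures supported in the unit ball, the optimal size is $\eps^{-3}$ if $d\le2$ and $\eps^{-(d+1)}$ if $d\ge2$. For $d\ge3$, the rate $\eps^{-(d+1)}$ persists on $\K_q$ exactly when $q>2d/(d-2)$. At $q=2d/(d-2)$ it becomes $\eps^{-(d+1)}\log(1/\eps)$.
\end{remark}

\begin{remark}[On the choice of norm]
The lower bound involves only the pure derivative $\nabla^k_\mu$ at measures of $\K_q$. The upper bound controls all derivatives of total order between $1$ and $k$, everywhere. The rate is thus the same for any seminorm between these two. Adding a constant gives $\F\ge\G$ on $\K_q$, as for the Lasry--Lions regularization. We do not claim that $\F$ keeps the Lipschitz constant or the convexity properties of $\G$.
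\end{remark}

A weaker improvement of the integral $C^{1,1}$ bound would be a gradient that is Lipschitz in $\mu$ at each point $x$, as is required of the velocity fields in \cite[Assumption 1]{UT}. The constant $1/\eps$ is out of reach even for this property.

\begin{proposition}[Pointwise Lipschitz gradients]\label{prop:lip}
Let $2<q\le\infty$. There is a $1$-Lipschitz functional $\G$ with the following property for all small $\eps$. If $\F\in\mcC^1$ is an $\eps$-approximation of $\G$ on $\K_q$ and
\begin{equation}\label{eq:pointwise-lip}
|\nabla_\mu\F(\mu)(x)-\nabla_\mu\F(\nu)(x)|\le\Lambda\,\dW(\mu,\nu)\qquad\forall\mu,\nu\in\K_q,\ \forall x\in\R^d,
\end{equation}
then $\Lambda\gtrsim\eps^{-\max\{1+d/2,\ 2+2/(q-2)\}}$.
\end{proposition}

Unlike Theorem~\ref{thm:main}, this proposition comes without a matching upper bound.

\section{Preliminaries on $\Ptwo$}\label{sec:prelim}

\subsection{Cylindrical functionals}

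Let $(\psi_i)_{i\in I}$ be a finite family in $C^k_c(\R^d)$, let $c(\mu):=(\int\psi_i\,d\mu)_{i\in I}$, and let $f\in C^\infty(\R^I)$. By the chain rule, $\F:=f\circ c$ belongs to $\mcC^k$ and
\begin{equation}\label{eq:cyl}
\nabla^j_\mu\F(\mu)(x_1,\dots,x_j)=\sum_{i_1,\dots,i_j}\partial_{i_1}\cdots\partial_{i_j}f(c(\mu))\,\nabla\psi_{i_1}(x_1)\otimes\dots\otimes\nabla\psi_{i_j}(x_j).
\end{equation}
All the approximations we construct have this form.

\subsection{Derivatives along mixtures}

A \emph{partial plan} is a finite non-negative measure $\gamma$ on $\R^d\times\R^d$ with compact support. We associate with it
\[
\tau_\gamma:=\pi^2_\#\gamma-\pi^1_\#\gamma,\qquad |\gamma|_1:=\int|y-x|\,d\gamma,\qquad |\gamma|_2:=\Big(\int|y-x|^2d\gamma\Big)^{1/2}.
\]
We also define a vector measure $V_\gamma$, of total variation at most $|\gamma|_1$, by
\[
\int\langle w,dV_\gamma\rangle:=\int_0^1\!\!\int\langle w(x+s(y-x)),y-x\rangle\,d\gamma(x,y)\,ds.
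\]

\begin{lemma}\label{lem:mixture}
Let $\F\in\mcC^k$ and $\mu\in\Ptwo$, and let $\gamma$ be a partial plan with $\pi^1_\#\gamma\le\mu$. Set $\mu_a:=\mu+a\tau_\gamma$. Then $a\mapsto\F(\mu_a)$ is of class $C^k$ on $[0,1]$, and
\[
\frac{d^j}{da^j}\F(\mu_a)=\int\big\langle\nabla^j_\mu\F(\mu_a),dV_\gamma^{\otimes j}\big\rangle,\qquad 1\le j\le k.
\]
\end{lemma}

\begin{proof}
Let $0\le a<a+h\le1$. The measure $\mu_a-h\pi^1_\#\gamma$ is non-negative. Place it on the diagonal, add $h\gamma$, and let $(X,Y)$ have the resulting law. Then $X\sim\mu_a$ and $Y\sim\mu_{a+h}$. If $\nu_s$ is the law of $X+s(Y-X)$, the chain rule for the lift gives
\[
\F(\mu_{a+h})-\F(\mu_a)=h\int_0^1\!\!\int\big\langle\nabla_\mu\F(\nu_s)(x+s(y-x)),y-x\big\rangle\,d\gamma\,ds.
\]
Since $\dW(\nu_s,\mu_a)\le\sqrt h\,|\gamma|_2$ and $\gamma$ has compact support, joint continuity yields the formula for the right derivative. This derivative is continuous in $a$, so the case $j=1$ follows. For larger $j$, apply that case to the components of $\nabla^{j-1}_\mu\F(\cdot)(x_1,\dots,x_{j-1})$ and differentiate under the integral sign. All integrands are continuous on compact sets.
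\end{proof}

\subsection{A multiscale transport inequality}\label{subsec:splines}

Let $b$ be the $(k+2)$-fold convolution of $\mathbf 1_{[0,1]}$. This cardinal B-spline is non-negative and of class $C_c^k$, its integer translates sum to one, and
\[
b(t)=2^{-k-1}\sum_{i=0}^{k+2}\binom{k+2}{i}b(2t-i);
\]
see \cite[Chapter 4]{Chui}. In this identity the coefficients of even index sum to one, and so do those of odd index. For $l\ge0$ put
\[
r_l:=2^l\eps,\qquad \psi_{l,z}(x):=\prod_{m=1}^d b\Big(\frac{x_m-z_m}{r_l}\Big),\qquad z\in r_l\Z^d.
\]
For each $l$ these functions form a partition of unity with bounded overlap. They satisfy $\supp\psi_{l,z}\subset B[z,Cr_l]$ and $|D^n\psi_{l,z}|\le Cr_l^{-n}$ for $n\le k$. Moreover,
\begin{equation}\label{eq:refine}
\psi_{l+1,z}=\sum_{y}p_l(y,z)\psi_{l,y},\qquad p_l\ge0,\qquad\sum_zp_l(y,z)=1,
\end{equation}
where $p_l(y,z)=0$ unless $|y-z|\le Cr_l$. The next estimate is proved in Appendix~\ref{app:multiscale}.

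\begin{lemma}\label{lem:multiscale}
For all $\mu,\nu\in\Ptwo$ and $L\ge0$,
\[
\dW^2(\mu,\nu)\lesssim\eps^2+\sum_{l=0}^Lr_l^2\sum_z\Big|\int\psi_{l,z}\,d(\mu-\nu)\Big|+\int_{|x|>r_L}|x|^2\,d(\mu+\nu).
\]
\end{lemma}

\section{Lower bounds}\label{sec:lower}

\subsection{A comparison lemma}

Consider $\mu\in\Ptwo$ and partial plans $\gamma_1,\dots,\gamma_N$ with $\sum_i\pi^1_\#\gamma_i\le\mu$. Suppose that for every $a\in[0,1]^N$,
\begin{equation}\label{eq:family}
\mu_a:=\mu+\sum_ia_i\tau_{\gamma_i}\in\K_q,\qquad \dW^2(\mu_a,\sigma)=t^2\sum_iw_i\,\chi(a_i).
\end{equation}
Here $\sigma\in\Ptwo$, $t>0$, the weights $w_i\ge0$ sum to one, and $\chi:[0,1]\to[0,\infty)$ is continuous.

\begin{lemma}\label{lem:compare}
There are $K,w_*>0$, depending only on $(\chi,k)$, with the following property. Assume \eqref{eq:family}, $t\ge K\eps$, and one of the conditions
\begin{enumerate}[(a)]
\item $N=1$ and $\sqrt\chi$ is not a polynomial;
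\item $\max_iw_i\le w_*$ and $\chi$ is not a polynomial.
\end{enumerate}
Then every $\eps$-approximation $\F\in\mcC^k$ of $\dW(\cdot,\sigma)$ on $\K_q$ satisfies
\begin{equation}\label{eq:compare}
\eps\le2\,[\F]_{k,q}\sum_i|\gamma_i|_1^k .
\end{equation}
With the constants for $k=2$, every $\eps$-approximation $\F\in\mcC^1$ that fulfils \eqref{eq:pointwise-lip} satisfies
\begin{equation}\label{eq:compare-lip}
\eps\le2\Lambda\sum_i|\gamma_i|_1|\gamma_i|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $u:=\sqrt\chi$ in case (a) and $u:=\chi$ in case (b). Fix $k$ distinct nodes $s_j\in[0,1]$, with Lagrange polynomials $\ell_j$. At some point $s$, the function $u$ differs from its interpolant. The signed measure $\delta_s-\sum_j\ell_j(s)\delta_{s_j}$ then annihilates the polynomials of degree less than $k$, but not $u$. Normalizing its positive and negative parts, we obtain probability measures $\vartheta,\vartheta'$ on $[0,1]$ with the same moments up to order $k-1$ and with $\int u\,d\vartheta'>\int u\,d\vartheta$.

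Write $\E$ and $\E'$ for the expectations when $a$ has law $\vartheta^{\otimes N}$ and $(\vartheta')^{\otimes N}$. We claim that
\[
\E'\dW(\mu_a,\sigma)-\E\,\dW(\mu_a,\sigma)\ge\kappa t
\]
for some $\kappa=\kappa(\chi,k)>0$. This is immediate in case (a). In case (b), the inequality $|\sqrt x-\sqrt y|\le|x-y|^{1/2}$ and a variance bound give
\[
\E\Big|\Big(\sum_iw_i\chi(a_i)\Big)^{1/2}-\Big(\int\chi\,d\vartheta\Big)^{1/2}\Big|\le\big(w_*\|\chi\|_\infty^2\big)^{1/4},
\]
and likewise for $\E'$. The claim follows for $w_*$ small. With $K:=3/\kappa$ we deduce
\[
\E'\F(\mu_a)-\E\F(\mu_a)\ge\kappa t-2\eps\ge\eps .
\]

Now change the laws of the coordinates from $\vartheta$ to $\vartheta'$ one at a time. Freeze all coordinates but the $i$-th. By Lemma~\ref{lem:mixture} and Taylor's formula, $a_i\mapsto\F(\mu_a)$ lies within $[\F]_{k,q}|\gamma_i|_1^k$ of a polynomial of degree less than $k$. Such a polynomial has the same integral under both laws. The $i$-th replacement therefore changes the expectation by at most $2[\F]_{k,q}|\gamma_i|_1^k$, and summing gives \eqref{eq:compare}.

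Finally, varying $a_i$ alone moves $\mu_a$ by at most $|\gamma_i|_2$ in the distance $\dW$. Under \eqref{eq:pointwise-lip}, the derivative of $a_i\mapsto\F(\mu_a)$ thus oscillates by at most $\Lambda|\gamma_i|_1|\gamma_i|_2$. The function lies within that amount of an affine one, and the same replacements give \eqref{eq:compare-lip}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} ii), iii) and of Proposition~\ref{prop:lip}}

\step{1}{A distant mass}
Let $\mu=\sigma=\delta_0$, $N=1$ and $\gamma:=m\,\delta_{(0,Re_1)}$, with $0<m\le1$. Then
\[
\mu_a=(1-am)\delta_0+am\,\delta_{Re_1},\qquad\dW^2(\mu_a,\sigma)=t^2a,\qquad t:=R\sqrt m .
\]
Condition (a) holds, $|\gamma|_1=t^2/R$ and $|\gamma|_2=t$.

If $2<q<\infty$, take $m=R^{-q}$ and choose $R$ so that $t=R^{1-q/2}=K\eps$. If $q=\infty$, take $R=1$ and $m=(K\eps)^2$. For small $\eps$ we have in both cases $m\le1$, $\mu_a\in\K_q$ and $R\asymp\eps^{-2/(q-2)}$. Lemma~\ref{lem:compare} yields
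\[
[\F]_{k,q}\gtrsim\eps^{1-2k}R^k\asymp\eps^{-\beta},\qquad\text{respectively}\qquad\Lambda\gtrsim\eps^{-2-2/(q-2)} .
\]
If $q=2$, take $m=R^{-2}$ with any $R\ge1$, so that $t=1$. For $\eps\le1/K$ we get $[\F]_{k,2}\ge\eps R^k/2$. Letting $R\to\infty$ proves iii).

\step{2}{Oscillations in small cells}
Let $d\ge2$ and let $\mu=\sigma$ be the uniform probability measure on $B[0,1]$. For small $r$, choose $N\asymp r^{-d}$ disjoint closed balls $B_i=B[z_i,r]\subset B[0,1]$. Let $\gamma_i$ be the image of $\sigma|_{B_i}$ under $x\mapsto(x,z_i)$. Thus $\mu_a\in\K_\infty$ is obtained by collapsing a fraction $a_i$ of the mass of $B_i$ onto its centre. We have $|\gamma_i|_1\le r^{d+1}$ and $|\gamma_i|_2\le r^{1+d/2}$.

For $a<1$ set $T_a(s):=(s-a)_+/(1-a)$. When all $a_i<1$, the measure $\sigma$ is sent to $\mu_a$ by the map that is the identity outside the balls and acts on $B_i$ by
\[
z_i+rs^{1/d}\omega\longmapsto z_i+r\,T_{a_i}(s)^{1/d}\omega,\qquad s\in[0,1],\ |\omega|=1.
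\]
Near each $B_i$ this map is radial about $z_i$, with a continuous non-decreasing profile. It is therefore the gradient of a locally convex, hence convex, function on $\R^d$, and so it is optimal \cite{Vi}. Consequently
\[
\dW^2(\mu_a,\sigma)=r^{d+2}\sum_i\chi(a_i),\qquad\chi(a):=\int_0^1\big(s^{1/d}-T_a(s)^{1/d}\big)^2ds,
\]
and the identity extends by continuity to $[0,1]^N$.

We check that $\chi$ is not a polynomial. Since $0\le s-T_a(s)\le a$, the difference $s^{1/d}-T_a(s)^{1/d}$ is at most $a^{1/d}$ and at most $as^{1/d-1}$. Hence $\chi(a)\le d\,a^{1+1/d}=o(a)$. On the other hand, Fatou's lemma gives
\[
\liminf_{a\searrow0}\frac{\chi(a)}{a^2}\ge\frac1{d^2}\int_0^1(1-s)^2s^{2/d-2}\,ds=\infty .
\]
No polynomial has both properties.

So \eqref{eq:family} holds with $w_i=1/N$ and $t^2=Nr^{d+2}\asymp r^2$. Take for $r$ a large constant multiple of $\eps$. For small $\eps$, Lemma~\ref{lem:compare} applies under condition (b) and yields
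\[
[\F]_{k,q}\gtrsim\eps\,r^{d-k(d+1)}\asymp\eps^{-\alpha},\qquad\text{respectively}\qquad\Lambda\gtrsim\eps^{-1-d/2}.
\]
For $d=1$ the exponents of Step 1 are the larger ones. Thus Steps 1 and 2 prove Proposition~\ref{prop:lip}, and they prove ii) unless $\alpha=\beta$ and $q<\infty$.

\step{3}{The critical moment}
Assume $\alpha=\beta$ and $q<\infty$. Let $K,w_*$ be the constants for $\chi(a):=|a-\frac12|$. Set $t:=K\eps$ and
\[
P_l:=4^l,\qquad h_l:=t\,(2P_l)^{q/2}.
\]
Let $L$ be the largest index with $h_L\le P_L/2$. Since $q>2$, we have $L\asymp\log(1/\eps)$.

For $1\le l\le L$, choose a maximal $3h_l$-separated subset of $\{P_l\le|x|\le3P_l/2\}$. It has $N_l\gtrsim(P_l/h_l)^d$ points. Pair each of these points $x$ with $y:=x+h_lx/|x|$, and give the pair the mass $(2P_l)^{-q}/(LN_l)$. Enumerate all pairs as $(x_i,y_i)$, with masses $m_i$. By construction,
\[
\sum_im_i\le1,\qquad\sum_im_i|y_i|^q\le1 .
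\]
Moreover, both $x_i$ and $y_i$ lie at distance at least $|y_i-x_i|$ from the origin and from every other chosen point. Take $\gamma_i:=m_i\delta_{(x_i,y_i)}$ and
\[
\mu_a:=\Big(1-\sum_im_i\Big)\delta_0+\sum_im_i\big((1-a_i)\delta_{x_i}+a_i\delta_{y_i}\big)\in\K_q,\qquad\sigma:=\mu_{(1/2,\dots,1/2)} .
\]
In any plan from $\mu_a$ to $\sigma$, a mass of at least $m_i|a_i-\frac12|$ leaves one point of the $i$-th pair, and it travels at least $|y_i-x_i|$. Transporting within the pairs achieves this cost. Therefore \eqref{eq:family} holds, with $w_i=1/(LN_l)\le1/L$ for a pair of level $l$. Condition (b) is met for small $\eps$.

A pair of level $l$ has $|\gamma_i|_1=t^2/(LN_lh_l)$. By \eqref{eq:alpha-beta} we have $d(k-1)=kq/(q-2)$, and so
\[
N_l^{k-1}h_l^k\gtrsim P_l^{kq/(q-2)}h_l^{-2k/(q-2)}\asymp t^{-2k/(q-2)} .
\]
It follows that
\[
\sum_i|\gamma_i|_1^k=\frac{t^{2k}}{L^k}\sum_{l=1}^L\frac1{N_l^{k-1}h_l^k}\lesssim t^{\beta+1}L^{1-k}.
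\]
Now \eqref{eq:compare} gives $[\F]_{k,q}\gtrsim\eps^{-\beta}L^{k-1}\asymp\Theta(\eps)$. \qed

\section{Multiscale regularization on $\Ptwo$}\label{sec:upper}

In this section we prove Theorem~\ref{thm:main} i) for $(d,k,q)\neq(2,2,\infty)$. Since $\Theta(\eps/C)\asymp\Theta(\eps)$, it is enough to achieve the error $C\eps$. If $q=\infty$ and $\alpha>\beta$, the latter inequality remains true for some finite $q$, and $\K_\infty\subset\K_q$. We may therefore assume that either $q<\infty$, or $q=\infty$ and $\alpha<\beta$.

\step{1}{Reduction to finitely many coordinates}
Keep the notation of Section~\ref{subsec:splines}, with $\eps<1$, and set $R_l:=4^{l/q}$. The ratio $r_l/R_l$ grows geometrically. Let $L$ be the first index at which it is at least $1$. For finite $q$ we have $r_l^2=\eps^2R_l^q$, and in all cases
\[
L\lesssim\log(2/\eps),\qquad r_l\le2R_l\quad(l\le L),\qquad r_L\asymp R_L\asymp\eps^{-2/(q-2)} .
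\]
Let $I$ be the finite set of pairs $i=(l,z)$ such that $l\le L$ and $\supp\psi_{l,z}$ meets $B[0,R_l]$. For such a pair write $r_i:=r_l$. Define
\[
c(\mu):=\Big(\int\psi_i\,d\mu\Big)_{i\in I},\qquad\|c\|:=\sum_{i\in I}r_i^2|c_i| .
\]
For $\mu\in\K_q$ and $q<\infty$,
\[
\sum_{l\le L}r_l^2\,\mu(|x|>R_l)\le\eps^2\int\sum_{l:\,4^l<|x|^q}4^l\,d\mu\le\tfrac43\eps^2,\qquad
\int_{|x|>r_L}|x|^2d\mu\le r_L^{2-q}\le\eps^2 .
\]
For $q=\infty$ both left-hand sides vanish. The first sum controls the indices outside $I$ in Lemma~\ref{lem:multiscale}. Hence $\dW^2(\mu,\nu)\lesssim\eps^2+\|c(\mu)-c(\nu)\|$ on $\K_q$, and
\[
\dW(\mu,\nu)\le C_0\eps+\frac{C_0}{\eps}\|c(\mu)-c(\nu)\|\qquad\forall\mu,\nu\in\K_q .
\]
Define $g:\R^I\to\R$ by
\[
g(c):=\inf_{\nu\in\K_q}\Big\{\G(\nu)+\frac{C_0}\eps\|c-c(\nu)\|\Big\}.
\]
This function is finite and Lipschitz, with $|\partial_ig|\le C_0r_i^2/\eps$ almost everywhere. It satisfies $\G-C_0\eps\le g\circ c\le\G$ on $\K_q$.

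\step{2}{Anisotropic mollification}
Let $\theta_i>0$ be weights with $\sum_{i\in I}\theta_i=1$, to be chosen later. Let $\xi_i$ be independent random variables with a fixed smooth density supported in $[-1,1]$. Set
\[
f(c):=\E\,g\Big(c+\big(\eps^2\theta_ir_i^{-2}\xi_i\big)_{i\in I}\Big),\qquad\F:=f\circ c .
\]
The perturbation has norm at most $\eps^2$, so $|\F-\G|\le2C_0\eps$ on $\K_q$.

To bound $\partial_{i_1}\cdots\partial_{i_j}f$ for $j\le k$, order the indices so that $\theta_{i_1}$ is smallest. Let $\partial_{i_1}$ act on $g$ and the other derivatives on the density. This gives
\[
|\partial_{i_1}\cdots\partial_{i_j}f|\lesssim\frac{r_{i_1}^2}{\eps}\prod_{m=2}^j\frac{r_{i_m}^2}{\eps^2\theta_{i_m}}
\le\eps^{1-2j}\prod_{m=1}^jr_{i_m}^2\theta_{i_m}^{-(j-1)/j}
\le\eps^{1-2j}\prod_{m=1}^jr_{i_m}^2\theta_{i_m}^{-(k-1)/k}.
\]
Introduce
\[
S:=\sup_{x\in\R^d}\ \sum_{i\in I:\ x\in\supp\psi_i}r_i\,\theta_i^{-(k-1)/k},
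\]
and note that $S\ge\eps$. In \eqref{eq:cyl} we have $|\nabla\psi_i|\lesssim1/r_i$, and each further spatial derivative costs a factor of at most $C/\eps\le CS/\eps^2$. For $j\ge1$ and $j+n\le k$ we thus obtain
\begin{equation}\label{eq:S}
|D^n_x\nabla^j_\mu\F|\lesssim\eps^{1-n}(S/\eps^2)^j\le\eps^{1-2k}S^k .
\end{equation}

\step{3}{Choice of the weights}
If $k=1$, any weights give $S\lesssim\sum_{l\le L}r_l\lesssim r_L$. The right-hand side of \eqref{eq:S} is then at most $C\eps^{-\beta}$, as required.

Let $k\ge2$ and $k':=k/(k-1)$. Given numbers $\rho_i>0$, put
\[
A:=\sum_{i\in I}\frac{r_i^{k'}}{\rho_i},\qquad\theta_i:=\frac{r_i^{k'}}{A\rho_i}.
\]
Then $r_i\theta_i^{-1/k'}=(A\rho_i)^{1/k'}$. Consequently $S^k\lesssim A^{k-1}$, provided that
\begin{equation}\label{eq:rho}
\sup_x\sum_{i\in I:\ x\in\supp\psi_i}\rho_i^{1/k'}\lesssim1 .
\end{equation}

Suppose first that $q=\infty$ and $\alpha<\beta$, so that $d<k'$ by \eqref{eq:alpha-beta}. Take $\rho_i:=r_i^{(k'-d)/2}$. As $r_L\le2$, condition \eqref{eq:rho} holds. Level $l$ contains at most $Cr_l^{-d}$ indices, so $A\lesssim\sum_{l\le L}r_l^{(k'-d)/2}\lesssim1$. The bound \eqref{eq:S} becomes $C\eps^{1-2k}=C\eps^{-\beta}$.

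Suppose now that $q<\infty$, and take
\[
\rho_{l,z}:=\Big(\frac{|z|+r_l}{R_l}\Big)^{1/2}.
\]
If $(l,z)\in I$ and $x\in\supp\psi_{l,z}$, then $|x|\lesssim R_l$ and $\rho_{l,z}^2\lesssim|x|/R_l+r_l/R_l$. Over these levels, $|x|/R_l$ is a bounded and geometrically decreasing sequence, while $r_l/R_l$ is a bounded and geometrically increasing one. This proves \eqref{eq:rho}. At a fixed level,
\[
\sum_{z:\,(l,z)\in I}\frac1{\rho_{l,z}}\le\Big(\frac{R_l}{r_l}\Big)^{1/2}\sum_{m\in\Z^d,\ |m|\le CR_l/r_l}(1+|m|)^{-1/2}\lesssim\Big(\frac{R_l}{r_l}\Big)^d .
\]
Hence $A\lesssim\sum_{l=0}^LA_l$, where $A_l:=r_l^{k'}(R_l/r_l)^d$. This is a geometric sequence whose end terms satisfy
\[
\eps^{1-2k}A_0^{k-1}=\eps^{-\alpha},\qquad\eps^{1-2k}A_L^{k-1}\asymp\eps^{-\beta}.
\]
By \eqref{eq:alpha-beta}, its ratio $2^{k'-d(1-2/q)}$ equals one exactly when $\alpha=\beta$. So $A\lesssim\max\{A_0,A_L\}$ if $\alpha\ne\beta$, and $A\lesssim(L+1)A_0$ if $\alpha=\beta$. In both cases $\eps^{1-2k}A^{k-1}\lesssim\Theta(\eps)$, and \eqref{eq:S} concludes the proof. \qed

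\section{The planar endpoint}\label{sec:plane}

It remains to treat $d=k=2$ and $q=\infty$, where $\Theta(\eps)=\eps^{-3}$. All scales now contribute equally at every point, and the previous construction loses a power of $\log(1/\eps)$. We avoid this loss by letting each measure select one scale at each point. Throughout, $\mathbb D:=B[0,1]\subset\R^2$ and $\eps<1$.

\subsection{Hilbert seminorms adapted to a measure}

For $\sigma\in\K_\infty$, define the local scale
\[
s_\sigma(x):=\min\{r\ge\eps:\ \sigma(B[x,r])\ge\eps^2\}.
\]
It is $1$-Lipschitz on $\R^2$ and at most $2$ on $\mathbb D$. By Vitali's covering lemma there are finitely many points $z_i\in\mathbb D$ such that, with $s_i:=s_\sigma(z_i)$, the balls $B_i:=B[z_i,s_i/2]$ cover $\mathbb D$ and the balls $B[z_i,s_i/10]$ are disjoint. On $B_i$ we have $s_i/2\le s_\sigma\le3s_i/2$. Moreover, either $s_i=\eps$ or $\sigma(B_i)<\eps^2$. Comparing areas, and then summing over the cover, we get
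\begin{equation}\label{eq:area}
\sum_is_i^2\lesssim1,\qquad\int s_\sigma^2\,d\sigma\lesssim\eps^2 .
\end{equation}

For $\varphi\in C^\infty(\R^2)$, let $v_i(\varphi)$ be the average of $\nabla\varphi$ over $B[z_i,s_i]$ with respect to $\sigma$. Set
\[
\|\varphi\|_\sigma^2:=\frac1{\eps^2}\int|\nabla\varphi|^2d\sigma+\sum_i\int_{B_i}\Big(s_i^{-2}|\nabla\varphi-v_i(\varphi)|^2+s_i^2|D^3\varphi|^2\Big)dx .
\]
This is a non-negative quadratic form. By Jensen's inequality, its first term dominates each $|v_i(\varphi)|^2$. By the rescaled embedding $H^2\subset L^\infty$ on a disc, the $i$-th integral dominates $C^{-1}\sup_{B_i}|\nabla\varphi-v_i(\varphi)|^2$. Hence
\begin{equation}\label{eq:sobolev}
\sup_{\mathbb D}|\nabla\varphi|\lesssim\|\varphi\|_\sigma .
\end{equation}

The following proposition says that a single test function, controlled in the seminorms of both measures, detects their distance. Its proof is given in Appendix~\ref{app:test}.

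\begin{proposition}\label{prop:test}
For all $\sigma,\sigma'\in\K_\infty$ there is $\varphi\in C^\infty(\R^2)$ with $\|\varphi\|_\sigma\le1$, $\|\varphi\|_{\sigma'}\le1$ and
\[
\dW(\sigma,\sigma')\le2\eps+\frac C\eps\int\varphi\,d(\sigma'-\sigma).
\]
\end{proposition}

\subsection{End of the proof of Theorem~\ref{thm:main}}

\step{1}{Two envelopes}
Let $E$ be the space of finite signed measures on $\mathbb D$ with total mass zero. For $\tau\in E$ define, with suprema over smooth $\varphi$,
\[
\|\tau\|_*:=\sup\Big\{\int\varphi\,d\tau:\ \sup_{\mathbb D}|\nabla\varphi|\le1\Big\},\qquad
|\tau|_\sigma:=\sup\Big\{\int\varphi\,d\tau:\ \|\varphi\|_\sigma\le1\Big\}.
\]
By \eqref{eq:sobolev}, $|\tau|_\sigma\lesssim\|\tau\|_*$ uniformly in $\sigma$. Being dual to a Hilbert seminorm, $|\cdot|_\sigma$ satisfies the parallelogram identity. On the affine space $\delta_0+E$, set
\begin{align*}
g^+(m)&:=\inf_{\sigma\in\K_\infty}\big\{\G(\sigma)+C_1\eps+\eps^{-3}|m-\sigma|_\sigma^2\big\},\\
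g^-(m)&:=\sup_{\sigma\in\K_\infty}\big\{\G(\sigma)-C_1\eps-\eps^{-3}|m-\sigma|_\sigma^2\big\}.
\end{align*}
If $C_1$ is a large enough constant, Proposition~\ref{prop:test} and Young's inequality give
\begin{align*}
\G(\sigma')-\G(\sigma)&\le2\eps+\frac C\eps\big(|m-\sigma|_\sigma+|m-\sigma'|_{\sigma'}\big)\\
&\le2C_1\eps+\eps^{-3}\big(|m-\sigma|_\sigma^2+|m-\sigma'|^2_{\sigma'}\big).
\end{align*}
Thus $g^-\le g^+$, and both functions are finite. Write $\Delta_\tau u(m):=u(m+\tau)+u(m-\tau)-2u(m)$. By the parallelogram identity there is $M\asymp\eps^{-3}$ such that
\[
\Delta_\tau g^+\le M\|\tau\|_*^2,\qquad\Delta_\tau g^-\ge-M\|\tau\|_*^2\qquad\forall\tau\in E .
\]

\step{2}{Insertion}
We follow Kry\v stof's proof of Ilmanen's lemma in normed spaces \cite{Kr}. Call a real function $u$ on $\delta_0+E$ admissible if $u\le g^+$ and $\Delta_\tau u\ge-M\|\tau\|_*^2$ for all $\tau$. The function $g^-$ is admissible, and so is the pointwise supremum $g$ of all admissible functions. For fixed $\tau$, the upper bound on $\Delta_\tau g^+$ shows that
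\[
\tfrac12\big(g(\cdot+\tau)+g(\cdot-\tau)\big)-\tfrac M2\|\tau\|_*^2
\]
is admissible too. It is therefore at most $g$. Together with $g^-\le g\le g^+$, this gives
\begin{equation}\label{eq:g}
|\Delta_\tau g|\le M\|\tau\|_*^2,\qquad|g(\sigma+\tau)-\G(\sigma)|\lesssim\eps+\eps^{-3}\|\tau\|_*^2\qquad\forall\sigma\in\K_\infty,\ \forall\tau\in E .
\end{equation}

\step{3}{Passage to a cylindrical functional}
Let $p:\R^2\to\mathbb D$ be the $1$-Lipschitz map that equals the identity on $\mathbb D$ and $(2-|z|)_+z/|z|$ outside $\mathbb D$. Write $\psi_z:=\psi_{0,z}$ for $z\in\eps\Z^2$. Let $I:=\{z\in\eps\Z^2:|z|<2\}$ and $c(\mu):=(\int\psi_z\,d\mu)_{z\in I}$. For $v\in\R^I$ put
\[
\tau_v:=\sum_{z\in I}v_z(\delta_{p(z)}-\delta_0)\in E .
\]
For every $\mu\in\mathscr P_2(\R^2)$, the measure
\[
Q\mu:=\delta_0+\tau_{c(\mu)}=\sum_{z\in\eps\Z^2}\Big(\int\psi_z\,d\mu\Big)\delta_{p(z)}
\]
belongs to $\K_\infty$. If $\mu\in\K_\infty$, then $\dW(Q\mu,\mu)\lesssim\eps$.

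By \eqref{eq:g}, the function $v\mapsto g(\delta_0+\tau_v)$ is locally bounded, and it becomes midpoint convex after adding a multiple of $|v|^2$. It is therefore continuous. Let $f$ be its convolution with a smooth compactly supported probability density carried by $\{v:\|\tau_v\|_*\le\eps^2\}$, and set $\F:=f\circ c$. From \eqref{eq:g} we obtain $|D^2f[v,v]|\le M\|\tau_v\|_*^2$ for all $v$, and
\[
|f(c(\mu)+v)-\G(Q\mu)|\lesssim\eps\qquad\text{whenever }\|\tau_v\|_*\le\eps^2 .
\]
The choice $v=0$ shows that $|\F-\G|\lesssim\eps$ on $\K_\infty$. Polarization, Taylor's formula and homogeneity yield
\[
|D^2f[v,w]|\le2M\|\tau_v\|_*\|\tau_w\|_*,\qquad|Df(c(\mu))v|\lesssim\eps^{-1}\|\tau_v\|_* .
\]
Finally, let $\partial$ be a partial derivative of order $n\in\{1,2\}$, and let $v:=(\partial\psi_z(x))_{z\in I}$. Since $\sum_{z\in\eps\Z^2}\partial\psi_z=0$,
\[
\tau_v=\sum_{z\in\eps\Z^2}\partial\psi_z(x)\,(\delta_{p(z)}-\delta_{p(x)}),\qquad\text{so that}\qquad\|\tau_v\|_*\lesssim\eps^{1-n}.
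\]
Formula \eqref{eq:cyl} now gives $|\nabla_\mu\F|\lesssim\eps^{-1}$, $|D_x\nabla_\mu\F|\lesssim\eps^{-2}$ and $|\nabla^2_\mu\F|\lesssim\eps^{-3}$. Replacing $\eps$ by $\eps/C$ completes the proof of Theorem~\ref{thm:main}. \qed

\appendix

\section{Proof of the multiscale inequality}\label{app:multiscale}

For indicators of dyadic cubes, estimates of this type are proved in \cite{DSS,FG}. The supports of splines overlap, so we replace the dyadic tree by a Markov chain.

\begin{proof}[Proof of Lemma~\ref{lem:multiscale}]
Draw $X\sim\mu$, then $Y_0=z$ with probability $\psi_{0,z}(X)$, and then $Y_{l+1}$ from $Y_l$ with the kernel $p_l$. By \eqref{eq:refine}, the law of $Y_l$ is $\mu_l(z):=\int\psi_{l,z}\,d\mu$. We also have $|X-Y_l|\lesssim r_l$. Define $X'$, $Y'_l$ and $\nu_l$ from $\nu$ in the same way. The quantities $D_l:=\sum_z|\mu_l(z)-\nu_l(z)|$ satisfy $D_{l+1}\le D_l$.

The reversed chains are Markov. For the first of them, the transition from $Y_{l+1}=z$ to $Y_l=y$ has probability $\mu_l(y)p_l(y,z)/\mu_{l+1}(z)$. We couple the reversed chains as follows. Start from a maximal coupling of $(Y_L,Y'_L)$. At each step, couple the two transitions maximally if the current states agree, and independently otherwise. At the end, draw $X$ and $X'$ from their conditional laws given $Y_0$ and $Y_0'$.

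For $l<L$, the event $\{Y_{l+1}=Y'_{l+1},\ Y_l\neq Y'_l\}$ has probability at most
\begin{align*}
&\frac12\sum_z\mu_{l+1}(z)\sum_yp_l(y,z)\Big|\frac{\mu_l(y)}{\mu_{l+1}(z)}-\frac{\nu_l(y)}{\nu_{l+1}(z)}\Big|\\
&\qquad\le\frac12\sum_z\Big(\sum_yp_l(y,z)|\mu_l(y)-\nu_l(y)|+|\mu_{l+1}(z)-\nu_{l+1}(z)|\Big)\le D_l,
\end{align*}
where $z$ ranges over the points charged by both $\mu_{l+1}$ and $\nu_{l+1}$. On this event, $|X-X'|\lesssim r_l$. On $\{Y_0=Y_0'\}$ we have $|X-X'|\lesssim\eps$. The event $\{Y_L\ne Y'_L\}$ has probability at most $D_L$, and on it we use
\[
|X-X'|^2\le4r_L^2+2|X|^2\mathbf 1_{|X|>r_L}+2|X'|^2\mathbf 1_{|X'|>r_L}.
\]
These events cover the probability space. Adding their contributions to $\E|X-X'|^2$ proves the lemma.
\end{proof}

\section{Construction of the test function}\label{app:test}

The first step below amounts to the known bound of $\dW^2$ by the Zolotarev distance of order two \cite{BH,BB,Rio}. We need in addition the size of the gradient on the two measures, and smoothness at their local scales.

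\begin{proof}[Proof of Proposition~\ref{prop:test}]
Let $W:=\dW(\sigma,\sigma')$. If $W\le2\eps$, the zero function works. Assume $W>2\eps$.

\step{1}{A $C^{1,1}$ potential}
An optimal plan $\gamma$ from $\sigma$ to $\sigma'$ is supported in the subdifferential of a proper lower semicontinuous convex function $u$ \cite{Vi}. The Moreau envelope $e(w):=\min_x\{u(x)+\frac12|w-x|^2\}$ is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla e(x+y)=y$ whenever $y\in\partial u(x)$. Hence $\varphi_0(z):=e(2z)-|z|^2$ satisfies $-2\le D^2\varphi_0\le2$, and
\[
\nabla\varphi_0\Big(\frac{x+y}2\Big)=y-x\qquad\forall(x,y)\in\supp\gamma .
\]
For such a pair, $|\nabla\varphi_0|\le2|y-x|$ at both $x$ and $y$. Integrating along the segment, we also get
\[
\varphi_0(y)-\varphi_0(x)\ge|y-x|^2\Big(1-2\int_0^1|t-\tfrac12|\,dt\Big)=\tfrac12|y-x|^2 .
\]
Therefore
\begin{equation}\label{eq:phi0}
\int\varphi_0\,d(\sigma'-\sigma)\ge\tfrac12W^2,\qquad\int|\nabla\varphi_0|^2\,d(\sigma+\sigma')\le8W^2 .
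\end{equation}

\step{2}{Smoothing at the local scale}
Let $s:=\max\{s_\sigma,s_{\sigma'}\}$. Since $s_\sigma$ is $1$-Lipschitz, $\|s_\sigma\|_{L^2(\sigma')}\le\|s_\sigma\|_{L^2(\sigma)}+W$, and the same holds with the measures exchanged. By \eqref{eq:area} and $W>2\eps$,
\begin{equation}\label{eq:s}
\int s^2\,d(\sigma+\sigma')\lesssim W^2 .
\end{equation}
Fix $\lambda\in(0,\frac14]$. The function $s$ is positive and $1$-Lipschitz, so there is a Whitney partition of unity at scale $\lambda s$ \cite[Theorem 1.4.10]{Ho}. It consists of smooth functions $\zeta_j\ge0$ summing to one, supported in balls $B[w_j,\lambda s(w_j)]$, with bounded overlap and $|D^n\zeta_j|\lesssim(\lambda s)^{-n}$ for $n\le3$. The constants do not depend on $\lambda$.

Let $P_w$ be the first-order Taylor polynomial of $\varphi_0$ at $w$, and set $\varphi_1:=\sum_j\zeta_jP_{w_j}$. Fix $x$ and write $\varphi_1-P_x=\sum_j\zeta_j(P_{w_j}-P_x)$. If $x\in\supp\zeta_j$, then at $x$ the affine function $P_{w_j}-P_x$ has size $O(\lambda^2s^2)$ and slope $O(\lambda s)$. Leibniz's rule gives
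\begin{equation}\label{eq:whitney}
|\varphi_1-\varphi_0|\lesssim\lambda^2s^2,\quad|\nabla\varphi_1-\nabla\varphi_0|\lesssim\lambda s,\quad|D^2\varphi_1|\lesssim1,\quad|D^3\varphi_1|\lesssim\frac1{\lambda s}.
\end{equation}
By \eqref{eq:phi0}--\eqref{eq:whitney}, a small absolute constant $\lambda$ ensures that
\[
\int\varphi_1\,d(\sigma'-\sigma)\ge\tfrac14W^2,\qquad\int|\nabla\varphi_1|^2\,d(\sigma+\sigma')\lesssim W^2 .
\]

\step{3}{Normalization}
On a ball $B_i$ of the cover associated with $\sigma$, \eqref{eq:whitney} yields $|\nabla\varphi_1-v_i(\varphi_1)|\lesssim s_i$ and $|D^3\varphi_1|\lesssim1/s_i$. The $i$-th integral in $\|\varphi_1\|^2_\sigma$ is thus $O(s_i^2)$. By \eqref{eq:area},
\[
\|\varphi_1\|_\sigma^2\lesssim\frac{W^2}{\eps^2}+1\lesssim\frac{W^2}{\eps^2},
\]
and likewise for $\sigma'$. For a suitable constant $C_2$, the function $\varphi:=\eps\varphi_1/(C_2W)$ has both seminorms at most one, and $\int\varphi\,d(\sigma'-\sigma)\ge\eps W/(4C_2)$.
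\end{proof}

\end{document}
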